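# Optimal Recovery of Temporal Reeb Graphs According to Lens-Space Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how finely the Reeb graph of time-stamped data can be resolved, as a function of the lens-space density. The data are scattered with unit Gaussian noise around topics that move in $\mathbb R^d$ and may form, merge, split and vanish. Suppose that each topic has lens-space density at least $\lambda$, that the total density is at most $\Lambda$, and that at most $k$ topics come together at one place, where $k\ge3$. With $n=\lambda^2/\Lambda$, we prove that the minimax error in both bottleneck and interleaving distance has order
$$
(d/n)^{1/5}+(\log n/n)^{1/(4k-1)}
$$
whenever $\min\{d,\Lambda/\lambda\}=O(\log n)$. This covers arbitrary imbalance in fixed dimension, and bounded imbalance in every dimension up to order $n$.

The estimator has no resolution or overlap parameter, and it gives each topic an error bar determined by that topic's effective density. In contrast, Mapper on a fixed pullback cover can miss an entire topic, however large $n$ is and however the embedded vectors are clustered. We also find the optimal rate for locating topics of any Hölder smoothness $\beta\ge1$.

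## 1. Introduction

A corpus of dated documents can be embedded in $\mathbb R^d$ so that its topics appear as clusters. As time passes the clusters drift, split and merge, and their history is a Reeb graph whose lens is time. The usual tool for approximating such a graph is *Mapper* (Singh et al., 2007), which covers the lens-space by intervals and clusters the data over each one.

Ruscitti and McInnes (2024) observed that no single interval length suits a corpus in which some topics are far more active than others. They introduced density-based Mapper, whose resolution varies with the *lens-space density*, the rate at which nearby documents arrive. They choose the dependence of resolution on density heuristically, and their convergence bound involves only the coarsest resolution used. They also report that the correctness of the output on real corpora is hard to assess. Their work raises three questions. What resolution does a given lens-space density permit? Can the output be certified at that resolution? Is it necessary to go beyond pullback covers?

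We answer these questions for topics with Gaussian spread. The relevant quantity is $\lambda^2/\Lambda$, where $\lambda$ is the density of a topic and $\Lambda$ is the total density. In fixed dimension, and up to a logarithm, the best possible resolution is
$$
(\Lambda/\lambda^2)^{1/(4k-1)} .
$$
Here $k$ is the number of topics that can take part in one event. The total number of topics affects only the constant. The noise does not shrink as the sample grows, so the recovered features are much smaller than the spread of a single topic.

Previous guarantees for Reeb graphs treat samples that lie on the underlying space or are concentrated near it (Carrière et al., 2018; Brown et al., 2021; Bjerkevik et al., 2025). This includes the confidence regions of Pegoraro et al. (2026). For general manifolds under Gaussian noise, only logarithmic rates are possible (Genovese et al., 2012). Buchin et al. (2015) study the Reeb graph of moving points whose trajectories are known. In statistics, our model is a mixture of nonparametric regressions. For such mixtures, Huang et al. (2013) prove asymptotic normality at a fixed time for transversal curves, and Aragam and Yang (2023) prove uniform consistency in $L^1$ with unknown noise. Neither work gives a rate that holds through collisions.

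The closest results concern $k$ topics that do not move. The minimax Wasserstein rate is then $n^{-1/(4k-2)}$ on the line (Heinrich and Kahn, 2018; Wu and Yang, 2020) and $(d/n)^{1/4}+n^{-1/(4k-2)}$ in $\mathbb R^d$ (Doss et al., 2023). From these papers we borrow the grouping of centres by scale, the use of polynomial test functions and matched moments, and the reduction of dimension by principal components and slicing. Their theorems do not apply window by window, because a moving topic pooled over a window is no longer one Gaussian. Estimating each moment as a Lipschitz function of time and then inverting leads only to the exponent $1/(6k-3)$. Our two new ingredients are a test polynomial whose roots move with the topics, and a pair of topologically different histories whose first $2k-2$ moments agree at every instant.

Section 2 defines the model and Section 3 describes the estimator. Section 4 proves the error bars and the convergence rate. Section 5 proves the lower bounds and the comparison with Mapper.

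## 2. Temporal Topics and Lens-Space Density

Fix integers $2\le k\le A$. The letters $c,C$ denote positive constants that depend only on $A$, and on the smoothness $\beta$ where it appears. They never depend on $d$ or on the densities. Let $\varphi$ be the standard Gaussian density. We give $\mathbb R^d\times[0,1]$ the metric $\max\{|x-x'|,|t-t'|\}$ and the lens $f(x,t)=t$.

### 2.1 Models and Their Reeb Graphs

**Definition 1 (Topic, model).** A *topic* $j$ consists of:

1. a closed interval $T_j\subset[0,1]$ of length at least $1/A$, on which the topic is *alive*;
2. an $A$-Lipschitz *centre* $\theta_j:T_j\to\mathbb R^d$ with $|\theta_j|\le A$;
3. an integrable *lens-space density* $\lambda_j:T_j\to[0,\infty)$, extended by zero outside $T_j$.

A *model* $M$ is a nonempty finite family of topics such that, at each time, at most $A$ topics are alive and at most $k$ have their centres in any closed ball of radius $1/A$. Its *sample* $\mathbb X$ is the Poisson process on $\mathbb R^d\times[0,1]$ with intensity
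$$
p(x,t)=\sum_j\lambda_j(t)\,\varphi(x-\theta_j(t)).
$$
Its *graph* is $X=\{(\theta_j(t),t): j\in M,\ t\in T_j\}$.

Topic labels are not observed. The densities need not be continuous, and centres may coincide. Any known noise level can be reduced to this case by rescaling $x$.

Topology can be estimated only if near misses are distinguishable from merges, so we make the following standard kind of assumption.

**Definition 2 (Regular model).** A model is *regular* if each set $\{t:\theta_i(t)=\theta_j(t)\}$ has finitely many components, and any two points $\mathbf p,\mathbf q\in X$ at distance $r\le1/A$ are joined by a path in $X$ on which $|f-f(\mathbf p)|\le Ar$.

For a regular model, $X$ is a finite graph with finite level sets, so it is its own Reeb graph. The number of merges is unrestricted, and loops may be arbitrarily short.

### 2.2 Effective Lens-Space Density

For an interval $I$, put
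$$
\mu_j(I)=\int_I\lambda_j,\qquad \mu(I)=\sum_j\mu_j(I),\qquad n_j(I)=\frac{\mu_j(I)^2}{\mu(I)}.
$$
Topic $j$ contributes about $\mu_j(I)$ points over $I$, while the whole sample fluctuates by about $\sqrt{\mu(I)}$. Thus $n_j(I)$ is a squared signal-to-noise ratio.

For $\beta\ge1$, let $\nu=\lceil\beta\rceil-1$. A model is *$\beta$-smooth* if its centres have $\nu$ derivatives and
$$
|\theta_j^{(\nu)}(t)-\theta_j^{(\nu)}(t')|\le A|t-t'|^{\beta-\nu}.
$$
Every model is $1$-smooth.

**Definition 3.** For $0<\lambda\le\Lambda$, let $\mathcal M(\lambda,\Lambda)$ be the class of models with $\lambda_j\ge\lambda$ on $T_j$ and $\sum_j\lambda_j\le\Lambda$. Let $\mathcal R(\lambda,\Lambda)$ consist of its regular members. Let $\mathcal H_\beta(\lambda,\Lambda)$ consist of its $\beta$-smooth members with every $T_j=[0,1]$. The *effective lens-space density* of these classes is $n=\lambda^2/\Lambda$.

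Our rates are expressed through
$$
r_\beta=\Big(\frac dn\Big)^{\frac{\beta}{4\beta+1}}+\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{(4k-2)\beta+1}},
\qquad
e_\beta=\Big(\frac{\min\{d,\Lambda/\lambda\}}{n}\Big)^{\frac{\beta}{(4k-2)\beta+1}}.
$$
Note that $e_\beta=O(r_\beta)$ when $\min\{d,\Lambda/\lambda\}=O(\log n)$.

## 3. The Estimator

We examine windows of all lengths and accept a model if it explains a list of kernel-weighted counts in every window. Multiscale acceptance regions of this kind are familiar in regression (Dümbgen and Spokoiny, 2001; Davies et al., 2009).

### 3.1 Testing at Every Resolution

For a model, intervals $I$ and $J$, a unit vector $v$ and an integer $q$, define
$$
Q_I=\sum_j\int_I\lambda_j\,\theta_j\theta_j^{\top}dt,\qquad
K(J,v,q)=\frac1{\sqrt2}\sum_j\int_J\lambda_j\,e^{-(\langle v,\theta_j\rangle-q)^2/4}\,dt .
$$

**Algorithm.**

Input: the sample $\mathbb X$, the integers $k,A$, and a level $\alpha\in(0,1)$.

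Output: a set of accepted models.

1. Split $\mathbb X$ into $\mathbb X^1$ and $\mathbb X^2$ by independent fair coins.
2. For each closed dyadic interval $I\subset[0,1]$:

   a. Let $\hat\mu(I)$ be the number of points of $\mathbb X$ over $I$. Put $\ell(I)=\log\frac{e}{\alpha|I|}$ and
   $$\tau(I,m)=C_0\Big(\sqrt{\hat\mu(I)(m+\ell(I))}+m+\ell(I)\Big).$$

   b. Compute $\hat Q_I=2\sum_{(x,t)\in\mathbb X^1,\,t\in I}(xx^\top-\mathrm{Id})$. For $1\le m\le d$, let $S_{I,m}$ be the span of its top $m$ eigenvectors.

   c. Choose a $\frac1{4A}$-net $V_{I,m}$ of the unit sphere of $S_{I,m}$, with at most $(8A+1)^m$ elements.

   d. For intervals $J\subset I$, vectors $v\in V_{I,m}$ and $q\in\{0,\dots,2A-1\}$, put
   $$\hat K(J,v,q)=2\sum_{(x,t)\in\mathbb X^2,\ t\in J}e^{-(\langle v,x\rangle-q)^2/2}.$$

3. Accept a model if, for all such $I,m,J,v,q$,
$$
|\hat\mu(I)-\mu(I)|\le\tau(I,0),\tag{T0}
$$
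$$
\|\hat Q_I-Q_I\|_{\mathrm{op}}\le\tau(I,d),\tag{T1}
$$
$$
|\hat K(J,v,q)-K(J,v,q)|\le\tau(I,m).\tag{T2}
$$

For an accepted model, (T0) implies $\hat\mu(I)\le2\mu(I)+C\ell(I)$. Hence
$$
\tau(I,m)\le C\Big(\sqrt{\mu(I)(m+\ell(I))}+m+\ell(I)\Big).\tag{1}
$$

### 3.2 Selecting the Tolerance

**Proposition 4.** *If $C_0$ is large enough in terms of $A$, then with probability at least $1-\alpha$ the true model satisfies (T0)–(T2) with $\tau/2$ in place of $\tau$.*

**Proof.** The halves $\mathbb X^1,\mathbb X^2$ are independent Poisson processes of intensity $p/2$. Let $\xi$ be a standard Gaussian vector. For a fixed unit vector $v$,
$$
\mathbb E\,e^{-(\langle v,\theta+\xi\rangle-q)^2/2}=2^{-1/2}e^{-(\langle v,\theta\rangle-q)^2/4}.
$$
So $\hat\mu$, $\hat Q$ and $\hat K$ have means $\mu$, $Q$ and $K$.

Let $F(x)$ be one of $1$, $\langle v,x\rangle^2-1$ and $e^{-(\langle v,x\rangle-q)^2/2}$. Then $\mathbb E\,e^{|F(\theta+\xi)|/C}\le2$ for $|\theta|\le A$. Let $Z_t$ be the centred sum of $F$ over the points of the sample, or of either half, with times between the left end of $I$ and $t$. This is a martingale. The exponential formula for Poisson processes gives
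$$
\log\mathbb E\,e^{sZ_t}\le Cs^2\mu(I)\qquad(|s|\le c,\ t\in I).
$$
By Doob's inequality, with probability at least $1-2e^{-z}$, the centred sums over all intervals $J\subset I$ are at most $C(\sqrt{\mu(I)z}+z)$ in absolute value.

Apply this with $z=C(m+\ell(I))$. For (T0) take $m=0$. For (T1) take $m=d$ and let $v$ range over a $\frac14$-net of the sphere of size at most $9^d$, which controls the operator norm up to a factor $2$. For (T2), condition on $\mathbb X^1$ and take a union over $m$, $v\in V_{I,m}$ and $q$. With $C$ large, the total failure probability for $I$ is at most $e^{-2\ell(I)}\le\alpha|I|^2/2$, and $\sum_I|I|^2=2$.

On the remaining event, the bound for $F=1$ gives $\mu(I)\le2\hat\mu(I)+C\ell(I)$. We may therefore replace $\mu(I)$ by $\hat\mu(I)$ in all the deviation bounds, at the cost of a constant. ∎

Given a class of models, the *estimator* $\hat X$ is the graph of an accepted member of the class. It is arbitrary if there is no such member.

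**Remark 5.** The choice can be made measurably. Fix a sequence in the class that is dense for Hausdorff convergence of the arcs and $L^1$ convergence of the densities, and take its first accepted term. The quantities $\mu,Q,K$ are continuous in the model, uniformly in their arguments, and $\tau\ge C_0$. So if the true model lies in the class, such a term exists on the event of Proposition 4.

## 4. Convergence to the Reeb Graph

We now show that any two accepted models are close. The argument is deterministic, and it leads to Theorem 11 at the end of the section. Throughout, $M$ and $M'$ are models with graphs $X$ and $X'$, and their topics carry distinct indices.

### 4.1 Interleaving and Bottleneck Distance

Write $X_U=X\cap f^{-1}(U)$, and let $U^\delta$ be the open interval $U$ widened by $\delta$ on both sides. A *$\delta$-interleaving* consists of maps
$$
\pi_0(X_U)\to\pi_0(X'_{U^\delta}),\qquad \pi_0(X'_U)\to\pi_0(X_{U^\delta}),
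$$
natural in $U$, whose composites are induced by inclusion. The interleaving distance $d_I$ is the infimum of such $\delta$ (de Silva et al., 2016). We write $d_H$ for Hausdorff distance, and $d_\Delta$ for the bottleneck distance between extended persistence diagrams, where only points of the same type are matched.

We use two known facts about Reeb graphs.

1. One has $d_\Delta\le2d_I$ (Botnan and Lesnick, 2018; Bjerkevik, 2021; see also Pegoraro et al., 2026).
2. The extended points of degree one record the *spans of loops*. The number of these spans contained in $[s,t]$ is the first Betti number of $X_{[s,t]}$ (Carlsson et al., 2009).

**Proposition 6.** *If $M,M'$ are regular and $d_H(X,X')\le\varepsilon\le\frac1{3A}$, then $d_I(X,X')\le(3A+1)\varepsilon$.*

**Proof.** Put $\delta=(3A+1)\varepsilon$. Send the component of $\mathbf p\in X_U$ to the component in $X'_{U^\delta}$ of a partner $\mathbf p'\in X'$ within $\varepsilon$ of $\mathbf p$. If $\mathbf p,\mathbf q\in X_U$ are within $\varepsilon$, then any partners of theirs are within $3\varepsilon$, and regularity joins them inside $X'_{U^\delta}$. Subdividing paths shows that the map is well defined, and it is then natural in $U$. Define the reverse map in the same way. A partner of a partner of $\mathbf p$ is within $2\varepsilon$ of $\mathbf p$, so it is joined to $\mathbf p$ over $U^{2\delta}$. ∎

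### 4.2 Polynomials with Moving Roots

We first need a direction that keeps distinct centres apart. The proof is the sign argument of Bang (1951).

**Proposition 7.** *Given at most $2A$ vectors $z_i\in S_{I,m}$, there is $v\in V_{I,m}$ with $|\langle v,z_i\rangle|\ge|z_i|/(4A)$ for all $i$.*

**Proof.** We may assume that the $z_i$ are unit vectors. Choose signs $\sigma_i$ to maximise the length of $w=\sum\sigma_iz_i$. Comparing $w$ with $w-2\sigma_iz_i$ gives $\sigma_i\langle w,z_i\rangle\ge1$. Since $|w|\le2A$, any net point within $\frac1{4A}$ of $w/|w|$ will do. ∎

Call a closed interval of positive length *quiet* if no topic of $M$ or $M'$ begins or ends in its interior. The next result is the heart of the upper bound. It says that a topic of one accepted model can stay away from all topics of another only if it has little mass.

**Proposition 8.** *Let $M,M'$ be accepted. Let $J$ be a quiet subinterval of a dyadic interval $I$, let $v\in V_{I,m}$, and let $j\in M$ be alive on $J$. Put $y_i=\langle v,\theta_i\rangle$ for each topic $i$ of either model that is alive on $J$. Suppose that $a\ge1$, $s\in(0,1]$ and numbers $D_i\ge0$, with $D_j=0$, satisfy:*

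1. *$D_i/a-s\le|y_i(t)-y_j(t)|\le D_i+s$ for all $t\in J$;*
2. *$D_i>(8a)^{2A}s$ whenever $i\in M'$;*
3. *$D_i<1/a$ for at most $2k$ indices $i$.*

*Then $\mu_j(J)\,s^{2k-1}\le C_a\,\tau(I,m)$, where $C_a$ depends only on $a$ and $A$.*

**Proof.** At most $2A-1$ of the $D_i$ are nonzero. Hence there is $\rho=(8a)^ls$, with $0\le l<2A$, such that no $D_i$ lies in $(\rho,8a\rho]$. Call $i$ *near* if $D_i\le\rho$ and *far* otherwise. Topic $j$ is near, and by condition 2 all near topics belong to $M$.

Let $i'$ be near and $i$ be far. On $J$, condition 1 gives
$$
|y_{i'}-y_j|\le2\rho,\qquad |y_j-y_i|\ge D_i/a-\rho>7\rho .
$$
So $y_j-y_i$ has a constant sign $\sigma_i$ on $J$, and
$$
\sigma_i(y_{i'}-y_i)\ge D_i/a-3\rho\ge D_i/(2a).\tag{2}
$$

Put $u_i=e^{y_i/2}$ and define
$$
P_t(u)=\prod_{i\text{ far}}\sigma_i\big(u-u_i(t)\big)=\sum_{q=0}^{2A-1}\gamma_q(t)\,u^q .
$$
The coefficients $\gamma_q$ are bounded by $C$ and are $C$-Lipschitz. For far $i$ we have $P_t(u_i(t))=0$.

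For every far $i$, the bound $D_i/(2a)$ in (2) is at least $s$. The index $j$ is one of those counted in condition 3, so all but at most $2k-1$ of these bounds are at least $1/(2a^2)$. Since $y\mapsto e^{y/2}$ has derivative at least $c$ on $[-A,A]$, we obtain
$$
P_t(u_{i'}(t))\ge c_a\,s^{2k-1}\qquad(i'\text{ near},\ t\in J).\tag{3}
$$

Now set
$$
\Delta_q(t)=\sum_{i\in M}\lambda_ie^{-y_i^2/4}u_i^q-\sum_{i\in M'}\lambda_ie^{-y_i^2/4}u_i^q .
$$
We have $e^{-(y-q)^2/4}=e^{-q^2/4}e^{-y^2/4}(e^{y/2})^q$. So (T2) for the two models gives $|\int_{J'}\Delta_q|\le C\tau(I,m)$ for every interval $J'\subset J$. Integrating by parts against the Lipschitz functions $\gamma_q$ yields
$$
\Big|\int_J\sum_q\gamma_q\Delta_q\,dt\Big|\le C\tau(I,m).
$$
On the other hand, the far topics cancel exactly, and (3) gives
$$
\int_J\sum_q\gamma_q\Delta_q\,dt=\sum_{i\text{ near}}\int_J\lambda_ie^{-y_i^2/4}P_t(u_i)\,dt\ \ge\ c_a\,e^{-A^2/4}\,s^{2k-1}\mu_j(J).
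$$
Comparing the two bounds proves the claim. ∎

The far topics are annihilated at every instant. However dense they are, their motion causes no bias, and they enter only through the noise level $\tau$.

### 4.3 Local Resolution and Error Bars

For a topic $j$ of a model and $t\in T_j$, define its *local resolution*
$$
\varrho_j(t)=\inf_{I\ni t}\left\{|I|+\Big(\frac{d+\ell(I)}{n_j(I)}\Big)^{\frac1{4k-2}}\right\},
$$
where $I$ ranges over dyadic intervals with $\mu_j(I)>0$.

We will use a simple count. A lifespan $T_i$ that meets a closed interval shorter than $1/A$ contains an endpoint of that interval, and has at most one of its own ends there. So such an interval contains at most $4A$ ends of lifespans of $M$ and $M'$ together.

**Theorem 9.** *If $M$ and $M'$ are accepted, then for every $j\in M$ and $t\in T_j$,*
$$
\operatorname{dist}\big((\theta_j(t),t),X'\big)\le C\varrho_j(t).
$$

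**Proof.** Fix $I\ni t$ and let $r$ be the expression in braces. We will choose a constant $R\ge2A$, and then a constant $B$ that is large in terms of $R$. Suppose that the distance exceeds $Br$. All distances between the graphs are at most $2A$, so $r<2A/B$. In particular $|I|<1/A$ and $Rr\le1$.

By the count above, there is a quiet $J\subset I$ with $\mu_j(J)\ge\mu_j(I)/(4A+1)$. Fix $t_1\in J$ and put $z_i=\theta_j(t_1)-\theta_i(t_1)$ for the topics alive on $J$. For $i\in M'$ we have $|z_i|\ge(B-A)r$. Take $v\in V_{I,d}$ from Proposition 7, and put $D_i=|\langle v,z_i\rangle|\ge|z_i|/(4A)$.

We apply Proposition 8 with $a=4A^2$ and $s=Rr$. Condition 1 holds because $y_i-y_j$ varies by at most $2A|I|\le s$ on $J$. Condition 2 holds because $B$ is large. If $D_i<1/a$ then $|z_i|<1/A$, which happens for at most $k$ topics of each model, so condition 3 holds. Therefore
$$
\mu_j(I)(Rr)^{2k-1}\le C\tau(I,d).
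$$
By the definition of $r$, we have $d+\ell(I)\le n_j(I)r^{4k-2}\le\mu(I)$. So (1) gives $\tau(I,d)\le C\mu_j(I)r^{2k-1}$. These constants do not depend on $R$ or $B$, and we have a contradiction for large $R$. ∎

With probability at least $1-\alpha$, Theorem 9 applies to the true model and every accepted model, in both orders. So each true topic is found to within its own local resolution. Each point of a fitted graph is also within $C\varrho_j(t)$ of the true graph, where $\varrho_j$ is now computed from the fitted model. These are simultaneous finite-sample error bars, and they require neither regularity nor a lower bound on the densities.

If the density of topic $j$ and the total density are comparable to constants $\lambda_j$ and $\Lambda$ around $t$, then $n_j(I)\asymp|I|\lambda_j^2/\Lambda$. In fixed dimension, $\varrho_j(t)$ is then $(\Lambda/\lambda_j^2)^{1/(4k-1)}$ up to a logarithm.

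### 4.4 Convergence in High Dimension

Theorem 9 raises $d/n$ to a small power. The subspaces $S_{I,m}$ improve this.

**Proposition 10.** *Let $n\ge Cd$, $\alpha=1/n$ and $\varepsilon=r_\beta+e_\beta$. Let $M,M'\in\mathcal M(\lambda,\Lambda)$ be accepted and $\beta$-smooth. Let $I$ be a quiet dyadic interval of length $h\in(\frac12\varepsilon^{1/\beta},\varepsilon^{1/\beta}]$. For every $j\in M$ alive on $I$ and every $t_0\in I$, some $i\in M'$ alive on $I$ satisfies $|\theta_j(t_0)-\theta_i(t_0)|\le C\varepsilon$.*

**Proof.** The hypothesis $n\ge Cd$ makes $\varepsilon$ smaller than any prescribed constant. We have $\ell(I)\le C\log n$, and the choice of $\varepsilon$ gives
$$
nh\varepsilon^{4k-2}\ge c\big(\min\{d,\Lambda/\lambda\}+\log n\big),\qquad nh\varepsilon^4\ge c(d+\log n).
$$
Put $m=\min\{d,\ A(\nu+1)+\lceil\Lambda/\lambda\rceil\}$ and $S=S_{I,m}$. Since $\mu(I)\le\Lambda h$ and $n\le\lambda=\sqrt{n\Lambda}$, inequality (1) yields
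$$
\tau(I,d)\le C\lambda h\varepsilon^2,\qquad \tau(I,m)\le C\lambda h\varepsilon^{2k-1}.\tag{4}
$$
For each topic alive on $I$, let $\Theta_i$ be the Taylor polynomial of $\theta_i$ at $t_0$ of degree $\nu$. Then $|\theta_i-\Theta_i|\le A\varepsilon$ on $I$.

*Step 1: every $\theta_i(t_0)$, in either model, is within $C_1\varepsilon$ of $S$.* This is trivial if $m=d$. Otherwise let $W$ be the span of the coefficients of the $\Theta_i$ with $i\in M$, so that $\dim W\le A(\nu+1)$. Consider the matrix $Q_I$ of $M$. Its compression to $W^\perp$ is positive semidefinite, with trace at most $A^2\Lambda h\varepsilon^2$. By Cauchy interlacing, the $(m+1)$-st largest eigenvalue of $Q_I$ is at most
$$
\frac{A^2\Lambda h\varepsilon^2}{m+1-\dim W}\le A^2\lambda h\varepsilon^2 .
$$
By (T1), (4) and Weyl's inequality, $w^\top\hat Q_Iw\le C\lambda h\varepsilon^2$ for every unit vector $w\perp S$. Using (T1) again, now for either model,
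$$
\lambda\int_I\langle w,\theta_i\rangle^2dt\le C\lambda h\varepsilon^2 .
$$
So the polynomial $\langle w,\Theta_i\rangle$ has mean square at most $C\varepsilon^2$ on $I$. By equivalence of norms on polynomials of degree at most $\nu$, its absolute value at $t_0$ is at most $C_1\varepsilon$.

*Step 2: applying the moving polynomial.* Suppose that every $i\in M'$ alive on $I$ has $|\theta_j(t_0)-\theta_i(t_0)|>B\varepsilon$. Apply Proposition 7 to the projections onto $S$ of the vectors $\theta_j(t_0)-\theta_i(t_0)$, for the topics of both models, to obtain $v\in V_{I,m}$. Put $g_i=\langle v,\Theta_j-\Theta_i\rangle$ and $D_i=\max_I|g_i|$. By Step 1,
$$
D_i\ge|g_i(t_0)|\ge\frac{|\theta_j(t_0)-\theta_i(t_0)|-2C_1\varepsilon}{4A}.\tag{5}
$$

The nonzero $g_i$ have at most $2A\nu$ complex roots in total. Cut $I$ into $2A\nu+1$ equal parts. The interior of one part contains the real part of no root. Let $J$ be the middle third of that part. For $t\in J$, $t'\in I$ and any root $\zeta$,
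$$
|t'-\zeta|\le|t-\zeta|+h\le C|t-\zeta| .
$$
Hence $|g_i|\ge D_i/a$ on $J$, for a constant $a\ge8A^2$.

Take $s=R\varepsilon$ with $R\ge2A$. Condition 1 of Proposition 8 holds because $|y_j-y_i-g_i|\le2A\varepsilon$. By (5), condition 2 holds when $B$ is large in terms of $R$, and condition 3 holds when $2C_1\varepsilon\le\frac1{2A}$. Also $s\le1$ for small $\varepsilon$. Proposition 8 and (4) now give
$$
c\lambda h(R\varepsilon)^{2k-1}\le C\lambda h\varepsilon^{2k-1},
$$
which fails when $R$ is a large enough constant. ∎

Write $X_t$ for the set of centres at time $t$.

**Theorem 11.** *Let $n=\lambda^2/\Lambda\ge Cd$ and $\alpha=1/n$.*

*(a) For every model in $\mathcal R(\lambda,\Lambda)$, with probability at least $1-1/n$, the estimator for this class satisfies*
$$
\max\big\{d_H(\hat X,X),\ d_I(\hat X,X),\ d_\Delta(\hat X,X)\big\}\le C(r_1+e_1).
$$

*(b) For every model in $\mathcal H_\beta(\lambda,\Lambda)$, with probability at least $1-1/n$, the estimator for this class satisfies*
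$$
\sup_td_H(\hat X_t,X_t)\le C(r_\beta+e_\beta).
$$

**Proof.** On the event of Proposition 4, the true and fitted models are both accepted. In (b) every dyadic interval is quiet, so Proposition 10, applied in both orders, proves the claim.

For (a), let $\varepsilon$ and $h$ be as in Proposition 10 with $\beta=1$. Take a topic $j$ of either model and $t\in T_j$. There is a closed interval of length $(4A+2)h<1/A$ that contains $t$ and lies in $T_j$. It contains $4A+1$ dyadic intervals of length $h$ and at most $4A$ ends of lifespans, so one of these dyadic intervals is quiet. Proposition 10 and the Lipschitz bound put $(\theta_j(t),t)$ within $C\varepsilon$ of the other graph. This bounds $d_H$. Proposition 6 and $d_\Delta\le2d_I$ give the rest. ∎

## 5. Optimality and Comparison with Mapper

We prove that no estimator improves on $r_\beta$, and then that pullback covers can do far worse. Both proofs use the second moment method (Ingster and Suslina, 2003).

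Let $P$ be the law of a Poisson process with intensity $p>0$. Let $\bar P$ be a mixture of Poisson laws with intensities $p_\omega$. If $\omega,\omega'$ are independent draws from the mixing distribution, the exponential formula gives
$$
1+\chi^2(\bar P\|P)=\mathbb E_{\omega,\omega'}\exp\int\frac{(p_\omega-p)(p_{\omega'}-p)}{p}.\tag{6}
$$
The total variation distance is at most $\frac12\sqrt{\chi^2}$. Suppose that $\chi^2\le1/9$ and that every alternative is at distance at least $2\delta$ from the null model. Then any estimator errs by at least $\delta$, with probability at least $1/3$, under one of these models. We also use the identity
$$
\int\frac{\varphi(x-\theta)\varphi(x-\theta')}{\varphi(x)}\,dx=e^{\langle\theta,\theta'\rangle}.\tag{7}
$$

### 5.1 Two Histories with the Same Moments

**Proposition 12.** *Let $0=z_1<\dots<z_{2k}\le2k$, $\kappa>0$ and $0\le\varepsilon\le1$. Put $\omega_i=\kappa/\prod_{l\ne i}|z_i-z_l|$, and on the real line let*
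$$
p(x)=\sum_{i\text{ odd}}\omega_i\varphi(x-\varepsilon z_i),\qquad p'(x)=\sum_{i\text{ even}}\omega_i\varphi(x-\varepsilon z_i).
$$
*Then $\int(p'-p)^2/p\le C\kappa^2\varepsilon^{4k-2}/\omega_1$.*

**Proof.** The difference $p'(x)-p(x)$ is $\kappa$ times the divided difference of $z\mapsto\varphi(x-\varepsilon z)$ at the $2k$ nodes. By the mean value theorem for divided differences,
$$
|p'(x)-p(x)|\le\kappa\varepsilon^{2k-1}\sup_{0\le y\le2k}|\varphi^{(2k-1)}(x-y)|\le C\kappa\varepsilon^{2k-1}(1+|x|)^{2k-1}e^{2k|x|}\varphi(x).
$$
Now use $p\ge\omega_1\varphi$. ∎

To obtain a topological lower bound, we must let the nodes collide in two different patterns while no weight degenerates. The next construction does this.

**Proposition 13.** *For each $k\ge3$ there is $A_0(k)$ with the following property. Let $A\ge A_0(k)$, $\Lambda\ge A\lambda$ and $0<\varepsilon\le1/3$, and put $N=\lfloor1/(3\varepsilon)\rfloor$. There are models $M_0,\dots,M_N\in\mathcal R(\lambda,\Lambda)$, with graphs $X^{(l)}$ and intensities $p_l$, such that for $1\le l\le N$:*

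1. *$d_\Delta(X^{(0)},X^{(l)})\ge\varepsilon/2$;*
2. *the functions $p_l-p_0$ have disjoint supports, and $\int(p_l-p_0)^2/p_0\le Cn\varepsilon^{4k-1}$.*

**Proof.** We place all centres on one coordinate axis, so we may take $d=1$. Constants in this proof depend only on $k$.

*The patterns.* Let $w\in(0,\frac12]$. For $s\in[1,2]$, put $a=s-1$ and $b=2-s$, and define
$$
\begin{aligned}
y_1&=0,& y_1'&=wab,\\
y_2&=ab,& y_2'&=ab+a,\\
y_3&=ab+1,& y_3'&=ab+1+a^3b,\\
y_i&=i,& y_i'&=i+a^3b^2\qquad(4\le i\le k).
\end{aligned}
$$
Extend each curve to $[0,3]$ by $y(s)=s\,y(1)$ on $[0,1]$ and $y(s)=(3-s)\,y(2)$ on $[2,3]$. In the unprimed pattern, topic 2 leaves topic 1 at $s=1$ and rejoins it at $s=2$. In the primed pattern, it leaves topic 1 at $s=1$ and joins topic 3 at $s=2$.

*The densities.* For $s\notin(1,2)$, the two patterns occupy the same positions. Give each occupied position total density $k\lambda$, shared equally among the topics there. The two intensities then agree.

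For $s\in(1,2)$ we have $y_1<y_1'<y_2<y_2'<\dots<y_k<y_k'$. Up to constant factors, the product of the distances from a node to all other nodes is as follows.

| Node | Product of distances |
|---|---|
| $y_1,\ y_1'$ | $(wab)(ab)(a)=wa^3b^2$ |
| $y_2$ | $(ab)(ab)(a)=a^3b^2$ |
| $y_2'$ | $(a)(a)(a)(b)(b)=a^3b^2$ |
| $y_3,\ y_3'$ | $(b)(a^3b)=a^3b^2$ |
| $y_i,\ y_i'$ with $i\ge4$ | $a^3b^2$ |

Use as densities the weights of Proposition 12, with $\kappa=C_1\lambda a^3b^2$ and $w=C_2\lambda/\Lambda$. For $C_1$ large, the topics with $i\ge2$ have densities in $[\lambda,C\lambda]$. For $C_2$ large in terms of $C_1$, topic 1 has density in $[c\Lambda,\Lambda/2]$ in both patterns. For $A_0$ large, we then have $w\le\frac12$, all densities are at least $\lambda$, and each pattern has total density at most $\Lambda$ at all times.

*The models.* Divide $[0,3N\varepsilon]$ into $N$ windows of length $3\varepsilon$. In $M_0$, every window carries the unprimed pattern, with time and position both scaled by $\varepsilon$. After the last window, all $k$ topics rest at $0$ with density $\lambda$. The model $M_l$ is the same, except that window $l$ carries the primed pattern. The intensities differ only over the middle third of that window. Proposition 12, integrated over this third, gives assertion 2.

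The centres are Lipschitz with a constant $L=L(k)$. In each pattern, the gap between any two curves at $s$ is at least half the distance from $s$ to a time at which they coincide. This property survives the scaling. If $(\theta_i(t),t)$ and $(\theta_j(t'),t')$ are at distance $r$, then $|\theta_i(t)-\theta_j(t)|\le(1+L)r$, so the two topics meet within time $2(1+L)r$ of $t$. The models are therefore regular when $A_0$ is large.

Finally, $X^{(0)}$ has a loop whose span is exactly the middle third of window $l$. The part of $X^{(l)}$ over the interior of that window is a forest, so no loop of $X^{(l)}$ has its span inside the open window. Matching the former loop costs at least $\varepsilon$, and leaving it unmatched costs $\varepsilon/2$. This proves assertion 1. ∎

### 5.2 The Minimax Rate

**Theorem 14.** *Let $A\ge A_0(k)$, $\Lambda\ge A\lambda$ and $n=\lambda^2/\Lambda\ge Cd$, where $A_0(k)$ is sufficiently large.*

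*(a) Let $k\ge3$. For every estimator $\tilde X$ of the Reeb graph, there is a model in $\mathcal R(\lambda,\Lambda)$ under which, with probability at least $1/3$,*
$$
2d_I(\tilde X,X)\ \ge\ d_\Delta(\tilde X,X)\ \ge\ c\,r_1=c\left[\Big(\frac dn\Big)^{1/5}+\Big(\frac{\log n}{n}\Big)^{1/(4k-1)}\right].
$$

*(b) Let $k\ge2$ and $\beta\ge1$. For every estimator $\tilde X$ of the centres, there is a model in $\mathcal H_\beta(\lambda,\Lambda)$ under which $\sup_td_H(\tilde X_t,X_t)\ge c\,r_\beta$ with probability at least $1/3$.*

**Proof.** It suffices to prove each of the two terms of $r_\beta$ separately.

*The logarithmic term in (a).* Mix the models $M_1,\dots,M_N$ of Proposition 13 uniformly. By (6),
$$
\chi^2\le N^{-1}\exp(Cn\varepsilon^{4k-1}).
$$
Take $\varepsilon=c(\log n/n)^{1/(4k-1)}$, with $c$ so small that the exponential is at most $n^{1/(8k)}$. Since $N\ge1/(6\varepsilon)$, we get $\chi^2\le1/9$ for $n\ge C$.

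*The logarithmic term in (b).* Use Proposition 12 with the nodes $0,w,1,2,\dots,2k-2$, with $\kappa=C_1\lambda$ and $w=C_2\lambda/\Lambda$. As before, the first two weights are comparable to $\Lambda$, the others are comparable to $\lambda$, and the constants can be chosen to meet the density constraints.

Let $\psi:\mathbb R\to[0,1]$ be a fixed smooth function supported in $(0,1)$, with $\psi(\frac12)>0$. Use $N=\lfloor1/h\rfloor$ windows of length $h=\varepsilon^{1/\beta}$. At relative time $s\in[0,1]$ in each window, the null model has centres $\varepsilon\psi(s)z_i$ and densities $\omega_i$ for odd $i$. After the last window its centres stay at $0$. The $l$-th alternative uses the even nodes and weights in window $l$. These models are $\beta$-smooth if $\psi$ is scaled down by a suitable constant.

At the middle of window $l$, the two sets of centres are at Hausdorff distance at least $c\varepsilon$. Moreover $\chi^2\le N^{-1}\exp(Cnh\varepsilon^{4k-2})$. This is at most $1/9$ for $\varepsilon=c(\log n/n)^{\beta/((4k-2)\beta+1)}$.

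*The dimension term.* Again let $h=\varepsilon^{1/\beta}$. For (b), keep the same $\psi$. For (a), take $\beta=1$ and $\psi(s)=\max\{0,\min\{s,1-s\}\}$. The null model is one topic at the origin with density $\Lambda$.

Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$ and put $w=\lambda/(\Lambda-\lambda)\le1$. The alternative has two topics, with densities $\lambda$ and $\Lambda-\lambda$ and centres
$$
\varepsilon\psi(t/h)\,v\qquad\text{and}\qquad-w\varepsilon\psi(t/h)\,v .
$$
It belongs to the relevant class, and its distance from the null model is at least $c\varepsilon$. In (a), this is because it has a loop of duration $\varepsilon$.

By (7), at each time $t$,
$$
\int\frac{(p_v-p)(p_{v'}-p)}{p}\,dx=\sum_{q\ge1}\frac{m_q^2\langle v,v'\rangle^q}{\Lambda\,q!},
\qquad
m_q=\big(\varepsilon\psi(t/h)\big)^q\big(\lambda+(\Lambda-\lambda)(-w)^q\big).
$$
Here $m_1=0$ and $|m_q|\le2\lambda\varepsilon^q$. So the sum is at most $4n\varepsilon^4\langle v,v'\rangle^2$, and it vanishes for $t>h$.

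The variable $Z=\sqrt d\,\langle v,v'\rangle$ is a normalised sum of independent signs, so $\mathbb E\,e^{sZ^2}\le(1-2s)^{-1/2}$ for $0\le s<\frac12$. Take $\varepsilon=c(d/n)^{\beta/(4\beta+1)}$ with $c$ small. Then (6) gives
$$
1+\chi^2\le(1-8nh\varepsilon^4/d)^{-1/2}\le10/9 .
$$
This completes the proof. ∎

Theorems 11 and 14 match up to a constant, including the logarithm, whenever $\min\{d,\Lambda/\lambda\}=O(\log n)$.

### 5.3 Comparison with Mapper on Pullback Covers

In temporal applications, Mapper fixes intervals $U_1,\dots,U_N$ and clusters the sets of embedded vectors
$$
Y_i=\{x:(x,t)\in\mathbb X,\ t\in U_i\}.
$$
The time stamps serve only to assign points to these sets. We show that this step can destroy the evidence for a sparse topic.

**Theorem 15.** *Let $d=1$ and $k=2$. Fix $n\ge1$, $N\ge1$ and $\delta>0$. For all sufficiently large $\Lambda$, with $\lambda=\sqrt{n\Lambda}$, the following holds. For any intervals $U_1,\dots,U_N\subset[0,1]$ there are $M_0,M_1\in\mathcal R(\lambda,\Lambda)$ such that:*

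1. *$M_0$ has one topic and $M_1$ has two, all alive on $[0,1]$, and the two topics of $M_1$ are always more than $1/2$ apart;*
2. *the laws of $(Y_1,\dots,Y_N)$ under $M_0$ and $M_1$ are within $\delta$ in total variation.*

**Proof.** We will choose an integer $q$, then $h\in(0,\frac12)$, and then $\Lambda$. Let $g$ be the polynomial of degree less than $q$ with
$$
\frac12\int_{-1}^1g(y)(hy)^i\,dy=1\qquad(0\le i<q).
$$
After dividing the $i$-th equation by $h^i$, this is an invertible linear system whose matrix does not depend on $h$. So $|g|\le C_qh^{1-q}$ on $[-1,1]$. Put
$$
m_i=1-\frac12\int_{-1}^1g(y)(hy)^i\,dy .
$$
Then $m_i=0$ for $i<q$. If $C_qh\le1$, then also $|m_i|\le2$ for $i\ge q$.

The endpoints of the $U_i$ cut $[0,1]$ into at most $2N+1$ cells. On a cell of length at least $4h$, let $y(t)$ travel $0\to1\to-1\to0$ at constant speed, so that its values are uniformly distributed on $[-1,1]$. On shorter cells let $y(t)=0$.

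The model $M_0$ has centre $hy(t)$, which is $1$-Lipschitz, and density $\Lambda/2$. In $M_1$ this topic has density $\Lambda/2-\lambda g(y(t))$ on long cells and $\Lambda/2$ on short cells, and a second topic rests at $1$ with density $\lambda$. Both models lie in $\mathcal R(\lambda,\Lambda)$ once $\lambda(1+\max|g|)\le\Lambda/2$, which holds for large $\Lambda$.

Almost surely, the sets $Y_i$ are determined by the sets of vectors observed over the individual cells $E$. These are independent Poisson processes, with intensities $p_E$ under $M_0$ and $p_E'$ under $M_1$.

On a long cell, $p_E\ge|E|\Lambda\varphi/4$. The difference $p_E'-p_E$ is $\lambda|E|$ times the convolution of $\varphi$ with a signed measure whose moments are the $m_i$. By (7),
$$
\int\frac{(p_E'-p_E)^2}{p_E}\le4n|E|\sum_i\frac{m_i^2}{i!}\le16n|E|\sum_{i\ge q}\frac1{i!}.
$$
On a short cell, the same integral equals $2en|E|\le8enh$. By (6),
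$$
\log(1+\chi^2)\le16n\sum_{i\ge q}\frac1{i!}+8e(2N+1)nh .
$$
Choosing $q$ large and then $h$ small makes this as small as required. Neither choice depends on the intervals. ∎

The two Reeb graphs are at bottleneck distance $1/2$. So for every rule for clustering the sets $Y_i$, Mapper has error at least $1/4$, with probability at least $(1-\delta)/2$, on one of the two models. Taking $N=1$ shows that there is no window length, long or short, at which one window reliably reveals the second topic. On the same class, Theorem 11 gives error $C(\log n/n)^{1/7}$ for every $\Lambda$.

The dense topic hides the sparse one by a small motion combined with a change of rate. Short windows can follow that motion, and long windows collect enough points from the sparse topic. Our estimator requires one model to explain both.

## 6. Conclusions and Future Research

### 6.1 Conclusions

For topics with known Gaussian spread, the three questions of the introduction have the following answers.

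1. Resolution is governed by the effective lens-space density $n=\lambda^2/\Lambda$. For $k\ge3$ and $\min\{d,\Lambda/\lambda\}=O(\log n)$, the minimax rate for the Reeb graph is $(d/n)^{1/5}+(\log n/n)^{1/(4k-1)}$ (Theorems 11 and 14).
2. A fitted graph carries simultaneous error bars that vary with the effective density of each topic (Theorem 9).
3. Clustering the vectors over a fixed pullback cover can fail at any effective density (Theorem 15).

### 6.2 Future Research

Two rate questions remain open. When both $d$ and $\Lambda/\lambda$ are much larger than $\log n$, our bounds differ by the term $e_\beta$. When $k=2$, we have found the rate for locating the topics, but the abstract Reeb graph may be easier to estimate.

Our estimator is defined by a nonconvex feasibility problem. We give no efficient algorithm for it, and we have not optimised the constants. It would be useful to know whether a kerneled cover with data-dependent widths and weights can attain the same rates, since Theorem 15 does not rule this out. Applications to real embeddings would also require an extension to topics whose shapes are unknown.
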